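\documentclass[envcountsame,leqno]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\CSL}{\mathcal{CSL}}
\newcommand{\CSMS}{\mathbf{CSMS}}
\newcommand{\CSs}{\mathbf{CSMS}^{s}}
\newcommand{\CSu}{\mathbf{CSMS}^{u}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clsr}{\leftleftarrows}
\newcommand{\wk}{\preccurlyeq}
\newcommand{\impl}{\rightarrow}

\title{Comparative concept similarity over Finite Metric Spaces and Ultrametric Minspaces: Axiomatisations and their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic $\CSL$ has a single modal connective, which says that an object is closer to one concept than to another. Alenda, Olivetti and Schwind axiomatised it over minspaces whose distance need not be symmetric, and left the symmetric case open. We settle this case, and the answer depends on which minima are required to exist. If the distance between any two non-empty sets is attained, we obtain the logic of finite metric spaces. We axiomatise it by an explicit sequence of closest pair axioms. We then prove that no Hilbert calculus in the language of $\CSL$ whose schematic axioms and rules have boundedly many variables is sound and complete for it, although one auxiliary connective permits a finite calculus. If only distances from points to sets have to be attained, symmetry yields no new laws. Finally, we axiomatise the logic of ultrametric minspaces by changing one axiom of the non-symmetric system, and show that it is \textsc{PSpace}-complete.
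\end{abstract}

\section{Introduction}

Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ05,STWZ07} designed the logic $\CSL$ for classifying objects by their resemblance to other objects. Its concept $A\clsr B$ collects the objects that are strictly closer to $A$ than to $B$. A survey of dialects, for instance, might record that
\begin{quote}
$Northern\sqsubseteq(Central\clsr Coastal)$\\
$Central\sqsubseteq(Coastal\clsr Northern)$\\
$Coastal\sqsubseteq(Northern\clsr Central)$
\end{quote}
and that the three groups are non-empty. If distance measures how hard speakers of one dialect find it to understand another, these records can all be true. If distance is symmetric and there are finitely many dialects, they cannot: each of the three distances between groups would be smaller than another one. Finite metric data are a natural setting for $\CSL$, so one would like to know all the laws of this kind.

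Satisfiability is \textsc{ExpTime}-complete over finite spaces, with or without symmetry \cite{STWZ05}. Sheremet, Wolter and Zakharyaschev \cite{SWZ10} gave finite axiomatisations, with an operator for attained distances, for several classes in which infima need not be attained, including all metric spaces. Alenda, Olivetti and Schwind \cite{AOS09} considered \emph{minspaces}, where every point has a nearest point in every non-empty set, and where $\CSL$ is a conditional logic in the tradition of Lewis \cite{Lewis73}. They proved that a system $\CSMS$ with six axioms is complete when symmetry is not assumed, and asked for an extension to the symmetric case. Together with Tishkovsky they later obtained a filtration theorem and labelled tableaux that cover symmetry \cite{AOST10}. We know of no Hilbert-style axiomatisation of that case.

Related questions have been studied in belief revision. Lehmann, Magidor and Schlechta \cite{LMS01} characterised revision by a symmetric distance through loop conditions of unbounded length. Schlechta \cite{Sch04} and Ben-Naim \cite{BN06} used long cycles to exclude finite universal characterisations of the corresponding set operators. Those operators minimise over both endpoints of a pair, whereas $\clsr$ compares only distances that start at a common point.

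We call a minspace \emph{strong} if the distance between any two non-empty sets is attained, as it is in every finite space. Our results are as follows.
\begin{enumerate}
\item The logic of symmetric strong minspaces, which is also the logic of finite metric spaces, is axiomatised by $\CSMS$ and a sequence of \emph{closest pair axioms} (Theorem~\ref{th:main}). Without strongness, $\CSMS$ itself is complete (Proposition~\ref{pr:pointwise}).
\item In the language of $\CSL$, the logic of finite metric spaces has no finite axiomatisation. Even infinitely many schematic axioms and rules do not suffice if the number of variables in them is bounded (Theorem~\ref{th:nfa}). The natural loop axioms do not suffice either (Theorem~\ref{th:loop}). With one auxiliary connective there is a finite calculus (Proposition~\ref{pr:aux}).
\item Over ultrametric minspaces the logic is finitely axiomatisable, has the finite model property, and is \textsc{PSpace}-complete (Theorems~\ref{th:ultra} and~\ref{th:pspace}).
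\end{enumerate}

\section{The logic $\CSL$ over Symmetric Minspaces}\label{sec:sym}

Formulas are given by
$A,B::=V_i\mid\bot\mid\neg A\mid A\sqcap B\mid A\clsr B$,
where the $V_i$ are propositional variables. Besides $\top$, $\sqcup$ and $\impl$, we use the abbreviations
\[
A\wk B:=\neg(B\clsr A),\qquad \Diamond A:=A\clsr\bot,\qquad \Box A:=\neg\Diamond\neg A .
\]

A \emph{distance space} is a non-empty set $\Delta$ with a function $d:\Delta^2\to\mathbb R^{\ge0}$ that vanishes exactly on the diagonal. We put $d(X,Y)=\inf\{d(x,y)\mid x\in X,\ y\in Y\}$, with $\inf\emptyset=\infty$, and $d(x,Y)=d(\{x\},Y)$.

\begin{definition}[Minspace, strong minspace]
A distance space is a \emph{minspace} if the infimum $d(x,Y)$ is attained for all points $x$ and non-empty sets $Y$. It is a \emph{strong minspace} if $d(X,Y)$ is attained for all non-empty $X$ and $Y$.
\end{definition}

The first condition is the one in \cite{AOS09}; the second comes from \cite{STWZ05,STWZ07}. We shall see that they must be kept apart when $d$ is symmetric.

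\begin{definition}[Model, validity]
A \emph{model} $\M$ is a distance space with a set $V_i^\M\subseteq\Delta$ for each variable. Boolean connectives are read as set operations, and
\[
(A\clsr B)^\M=\{x\in\Delta\mid d(x,A^\M)<d(x,B^\M)\}.
\]
A formula $A$ is \emph{valid in a space} if $A^\M=\Delta$ for all models $\M$ on that space.
\end{definition}

Thus $\Box$ is the universal modality, and validity in a space is preserved by substitution. Call two distance functions $d,e$ on a finite set \emph{equivalent} if $d(x,y)<d(x,z)\Leftrightarrow e(x,y)<e(x,z)$ for all $x,y,z$. Equivalent functions give the same extensions to all formulas. The next observation is standard (see, e.g., \cite{BL05}).

\begin{lemma}\label{le:euclid}
A symmetric distance on a finite set $\Delta$ is equivalent to the metric induced by an embedding of $\Delta$ in a Euclidean space.
\end{lemma}
\begin{proof}
Let $D$ be the matrix of distances. For small $\varepsilon>0$ the matrix $I-\varepsilon D$ is positive definite, so it is the Gram matrix of unit vectors $v_x$. For $x\ne y$ we have $\|v_x-v_y\|^2=2+2\varepsilon d(x,y)$. \qed
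\end{proof}

\begin{figure}[ht]
\[
\begin{array}{ll}
(1)&\neg(A\clsr B)\sqcup\neg(B\clsr A)\\[2pt]
(2)&(A\clsr B)\impl(A\clsr C)\sqcup(C\clsr B)\\[2pt]
(3)&A\sqcap\neg B\impl(A\clsr B)\\[2pt]
(4)&(A\clsr B)\impl\neg B\\[2pt]
(5)&(A\clsr B)\sqcap(A\clsr C)\impl(A\clsr(B\sqcup C))\\[2pt]
(6)&(A\clsr\bot)\impl\neg(\neg(A\clsr\bot)\clsr\bot)\\[2pt]
(Mon)\quad&\text{from }A\impl B\text{ infer }(A\clsr C)\impl(B\clsr C)\\[2pt]
(Taut)&\text{classical tautologies and modus ponens}
\end{array}
\]
\caption{The system $\CSMS$ of \cite{AOS09}.}\label{fig:csms}
\end{figure}

Figure~\ref{fig:csms} recalls $\CSMS$. The only fact that we take from \cite{AOS09} is its soundness: in every minspace the axioms are valid and the rules preserve validity.

For indices $i,j$, let $X\lhd_{ij}Y$ stand for $X\clsr Y$ if $j<i$, and for $X\wk Y$ if $j\ge i$. For $m\ge1$, the \emph{closest pair axiom} is
\begin{equation}\tag{$CP_m$}
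\bigwedge_{i=1}^m(\Diamond A_i\sqcap\Diamond B_i)\ \impl\ \bigvee_{i=1}^m\Diamond(A_i\sqcap K_i),
\end{equation}
where $\bigwedge,\bigvee$ are the iterated forms of $\sqcap,\sqcup$, and
\[
K_i:=\bigwedge_{j=1}^m\Big(\big(A_j\impl(B_i\lhd_{ij}B_j)\big)\sqcap\big(B_j\impl(B_i\lhd_{ij}A_j)\big)\Big).
\]
In a list of pairs of sets $(A_i,B_i)$, some pair is the first one at minimal distance. The formula $K_i$ describes what can be seen from a point of $A_i$ at which this distance is attained. We write $\CSs$ for $\CSMS$ extended by all the schemes $(CP_m)$.

\begin{theorem}[Soundness and completeness of $\CSs$]\label{th:main}
For a formula $F$ with $n$ subformulas, the following are equivalent:
\begin{enumerate}
\item $F$ is derivable in $\CSs$;
\item $F$ is valid in all symmetric strong minspaces;
\item $F$ is valid in all finite metric spaces;
\item $F$ is valid in all subspaces with at most $2^n$ points of Euclidean spaces of any dimension.
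\end{enumerate}
\end{theorem}

The implications $2\Rightarrow3\Rightarrow4$ are trivial. We begin with $1\Rightarrow2$.

\begin{proof}[Soundness]
Let $A_i,B_i$ be non-empty subsets of a symmetric strong minspace. Let $i$ be the least index that minimises $d(A_i,B_i)$, and choose $x\in A_i$ with $d(x,B_i)=d(A_i,B_i)$. If $x\in A_j$, then
\[
d(x,B_i)\le d(A_j,B_j)\le d(x,B_j),
\]
and the first inequality is strict for $j<i$. If $x\in B_j$, then $d(A_j,B_j)\le d(x,A_j)$ by symmetry, and we conclude in the same way. So $x$ satisfies $A_i\sqcap K_i$. \qed
\end{proof}

For completeness we use maximal consistent sets. The next two lemmas adapt the tools of \cite{AOS09}, and hold in every extension of $\CSMS$ by axioms. For a maximal consistent set $w$, write $A<_wB$ if $(A\clsr B)\in w$, and $A\le_wB$ if $(A\wk B)\in w$. Write $A\sim_wB$ if $A\le_wB\le_wA$.

\begin{lemma}\label{le:order}
\begin{enumerate}
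\item The relation $\le_w$ is a total preorder with strict part $<_w$.
\item If $\vdash A\impl B$, then $B\le_wA$. In particular $\bot$ is a greatest element.
\item $A_1\sqcup\dots\sqcup A_k\sim_wA_i$ whenever $A_i$ is $\le_w$-least among $A_1,\dots,A_k$.
\item If $A\in w$, then $A\le_wB$ for all $B$, and $A<_wB$ for all $B\notin w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 restates axioms (1) and (2), and item 4 restates (3) and (4). If $\vdash A\impl B$ and $A<_wB$, then $(Mon)$ gives $B<_wB$, which is impossible. This proves item 2. Hence $A\sqcup B\le_wA$ and $A\sqcup B\le_wB$. If both were strict, (5) would give $A\sqcup B<_wA\sqcup B$. Item 3 follows by induction. \qed
\end{proof}

By this lemma, $\neg\Diamond\bot$ and $\Diamond(A\sqcup B)\leftrightarrow\Diamond A\sqcup\Diamond B$ are derivable. With $(Mon)$, (3) and (6), this makes $\Diamond$ an S5 modality. So ``$\Diamond B\in w$ for all $B\in v$'' is an equivalence relation between maximal consistent sets $w,v$. We call its classes \emph{clusters}. As always in S5, $\Diamond A\in w$ iff $A$ belongs to some member of the cluster of $w$.

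\begin{lemma}\label{le:cluster}
Let $W$ be a cluster and $w\in W$.
\begin{enumerate}
\item If every member of $W$ containing $A$ contains $B$, then $B\le_wA$.
\item If $\Diamond A\in w$, there is $w_A\in W$ such that $A\in w_A$ and $B\le_wA$ for all $B\in w_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Since $\Diamond(A\sqcap\neg B)\notin w$, we have $B\le_w\bot\le_wA\sqcap\neg B$. Also $B\le_wA\sqcap B$. By Lemma~\ref{le:order}, $A$ is $\sim_w$-equivalent to one of $A\sqcap\neg B$ and $A\sqcap B$.

2. Suppose that $\{A\}\cup\{\neg B\mid A<_wB\}$ is inconsistent. Then $\vdash A\impl B_1\sqcup\dots\sqcup B_k$ with $A<_wB_i$ for all $i$, and we may assume $k\ge1$ because $A<_w\bot$. Lemma~\ref{le:order} gives $B_i\le_wA$ for some $i$, a contradiction. So the set has a maximal consistent extension $w_A$. Every $B\in w_A$ satisfies $B\le_wA<_w\bot$, whence $w_A\in W$. \qed
\end{proof}

Suppose now that $F$ is not derivable in $\CSs$. Let $W$ be the cluster of a maximal $\CSs$-consistent set that omits $F$, and let $\Sigma$ be the set of subformulas of $F$. The \emph{type} of $w$ is $w\cap\Sigma$. Let $T$ be the set of types of members of $W$, so that $|T|\le2^n$. For $t\in T$ and $A\in\Sigma$, put
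\[
\chi_t=\bigwedge_{B\in t}B\ \sqcap\bigwedge_{B\in\Sigma\setminus t}\neg B,
\qquad T_A=\{t\in T\mid A\in t\}.
\]
Then $\chi_t<_w\bot$ for all $w\in W$. Moreover, by Lemmas~\ref{le:order}.3 and~\ref{le:cluster}.1,
\begin{equation}\tag{$*$}
A\sim_w\min\nolimits_{\le_w}\{\chi_t\mid t\in T_A\}\qquad(w\in W,\ A\in\Sigma),
\end{equation}
where the minimum of the empty set is $\bot$.

We want a symmetric distance on $T$. The difficulty is that two sets of the same type may order the formulas $\chi_t$ differently. We therefore choose a representative of a type $s$ separately for each type $t$ whose distance from $s$ is to be fixed. An \emph{edge} is a two-element subset of $T$. We rank the edges from the shortest upwards, in the manner of the greedy method for AND/OR precedence constraints \cite{MSS04}. The closest pair axioms ensure that this process can always continue.

\begin{lemma}\label{le:layer}
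Every non-empty set $E$ of edges has a non-empty subset $M$ with the following property. For each ordered pair $(s,t)$ with $\{s,t\}\in M$, there is $w\in W$ of type $s$ such that
\[
\chi_t\le_w\chi_u\ \text{ if }\{s,u\}\in M,\qquad
\chi_t<_w\chi_u\ \text{ if }\{s,u\}\in E\setminus M .
\]
\end{lemma}
\begin{proof}
Suppose not, and let $m=|E|$ and $M_1=E$. For $i=1,\dots,m$, choose an ordered pair $(s_i,t_i)$ at which the property fails for $M_i$, and obtain $M_{i+1}$ by deleting the edge $\{s_i,t_i\}$ from $M_i$. This enumerates $E$, and $\{s_j,t_j\}\in M_i$ iff $j\ge i$.

Apply $(CP_m)$ with $A_i=\chi_{s_i}$ and $B_i=\chi_{t_i}$. The antecedent belongs to every member of $W$. Hence there are $i$ and $w\in W$ such that $w$ has type $s_i$ and contains $K_i$. Consider an edge $\{s_i,u\}=\{s_j,t_j\}$ of $E$. Either $A_j\in w$ and $B_j=\chi_u$, or $B_j\in w$ and $A_j=\chi_u$. In both cases $(\chi_{t_i}\lhd_{ij}\chi_u)\in w$. So $w$ shows that the property holds for $M_i$ at $(s_i,t_i)$, a contradiction. \qed
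\end{proof}

\begin{definition}[Canonical symmetric model]
Let $E_1$ be the set of all edges. While $E_r\ne\emptyset$, choose $M\subseteq E_r$ by Lemma~\ref{le:layer}, put $\rho(s,t)=\rho(t,s)=r$ for $\{s,t\}\in M$, and let $E_{r+1}=E_r\setminus M$. Put $\rho(s,s)=0$. The model $\M_T$ is the space $(T,\rho)$ with $V^{\M_T}=\{t\in T\mid V\in t\}$ for each variable $V$.
\end{definition}

\begin{lemma}\label{le:truth}
$A^{\M_T}=T_A$ for every $A\in\Sigma$.
\end{lemma}
\begin{proof}
First, for all $s,t\in T$ there is $w\in W$ of type $s$ such that, for every $u\in T$,
\begin{equation}\tag{$**$}
\rho(s,t)\le\rho(s,u)\Rightarrow\chi_t\le_w\chi_u,\qquad
\rho(s,t)<\rho(s,u)\Rightarrow\chi_t<_w\chi_u .
\end{equation}
For $s\ne t$ this is Lemma~\ref{le:layer} at stage $\rho(s,t)$. For $s=t$, any $w$ of type $s$ will do by Lemma~\ref{le:order}.4.

We now argue by induction on formulas. The Boolean cases are immediate. For $(A\clsr B)\in\Sigma$ we must show that $(A\clsr B)\in s$ iff $\rho(s,T_A)<\rho(s,T_B)$.

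Suppose $\rho(s,T_A)<\rho(s,T_B)$. Take $t\in T_A$ nearest to $s$, and $w$ as in $(**)$. Then $\chi_t<_w\chi_u$ for all $u\in T_B$, and $\chi_t<_w\bot$. By $(*)$, $A\le_w\chi_t<_wB$. Hence $(A\clsr B)\in w\cap\Sigma=s$.

Suppose $\rho(s,T_B)\le\rho(s,T_A)$. If $T_B=\emptyset$, then $T_A=\emptyset$, and $A\sim_wB$ for every $w$ of type $s$. Otherwise take $t\in T_B$ nearest to $s$, and $w$ as in $(**)$. Then $\chi_t\le_w\chi_u$ for all $u\in T_A$, so $B\le_w\chi_t\le_wA$ by $(*)$. In either case $(A\clsr B)\notin s$. \qed
\end{proof}

Some type omits $F$, so $F$ is not valid in $(T,\rho)$. By Lemma~\ref{le:euclid} this proves $4\Rightarrow1$, and Theorem~\ref{th:main} is established.

Strongness cannot be dropped from the theorem. The following proposition is a version for $\CSL$ of an idea of Schlechta and Makinson \cite{SM94}: by copying worlds, one can represent a family of similarity orders by a single metric.

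\begin{proposition}\label{pr:pointwise}
$\CSMS$ is sound and complete for metric minspaces, and hence for symmetric minspaces.
\end{proposition}
\begin{proof}
Let $w_0$ be a maximal $\CSMS$-consistent set that omits $F$, and let $\Sigma$ be the set of subformulas of $F$. We build a tree whose root is labelled $w_0$. A node $x$ of depth $k$ with label $w$ has a child $x_A$ with label $w_A$ for each $A\in\Sigma\setminus w$ such that $\Diamond A\in w$. Give these edges lengths in the open interval $(1+\frac1{k+2},1+\frac1{k+1})$, so that $d(x,x_A)<d(x,x_B)$ iff $A<_wB$. Distinct non-adjacent nodes are at distance $2$. All non-zero distances lie in $[1,2]$, and only finitely many values occur at each node. So this is a metric minspace.

Let $\|B\|$ be the set of nodes whose label contains $B\in\Sigma$, and let $x$ have label $w$. Then $d(x,\|B\|)$ is $0$ if $B\in w$, and $\infty$ if $\Diamond B\notin w$. Otherwise it is $d(x,x_B)$, because the children of $x$ are closer to $x$ than all remaining nodes other than $x$, and $x_A\in\|B\|$ implies $B\le_wA$. By Lemma~\ref{le:order}, $d(x,\|A\|)<d(x,\|B\|)$ iff $A<_wB$, for all $A,B\in\Sigma$. Interpreting variables by the labels, we find by induction that each $B\in\Sigma$ has extension $\|B\|$. Thus $F$ fails at the root. \qed
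\end{proof}

The remark in \cite{AOS09} that $\CSL$ detects symmetry must therefore be understood as referring to strong minspaces.

\section{Non-finite Axiomatisability}\label{sec:nfa}

We now ask whether the sequence $(CP_m)$ can be replaced by something simpler. Let $L$ be the set of formulas valid in all finite metric spaces. A \emph{Hilbert calculus} is a set of rules $P_1,\dots,P_r\,/\,Q$, where $r\ge0$ and $P_1,\dots,P_r,Q$ are $\CSL$-formulas. Axioms are the rules with $r=0$. A derivation may use any substitution instance of a rule, with no side conditions.

\begin{theorem}\label{th:nfa}
Let $k\in\mathbb N$. No Hilbert calculus in which each rule contains at most $k$ variables has $L$ as its set of theorems. In particular, $L$ is not finitely axiomatisable.
\end{theorem}

The proof uses the following analogues of the loop conditions of \cite{LMS01}. Here $m\ge3$, and indices are taken modulo $m$:
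\begin{equation}\tag{$Loop_m$}
\neg\Big(\Box\big(A_0\impl(A_1\clsr A_{-1})\big)\sqcap\bigwedge_{i=0}^{m-1}\big(\Diamond A_i\sqcap\Box(A_i\impl(A_{i+1}\wk A_{i-1}))\big)\Big).
\end{equation}
These formulas belong to $L$. Indeed, suppose that sets $A_i$ refute $(Loop_m)$ in a finite metric space. Looking at a point of $A_i$ that attains $d(A_i,A_{i-1})$, we get $d(A_i,A_{i+1})\le d(A_{i-1},A_i)$ for all $i$, strictly for $i=0$. This is impossible.

As in \cite{Sch04,BN06}, we construct a long cycle that is incompatible with symmetry. To bound variables rather than the size of formulas, the cycle must be invisible at every nesting depth. For $N\ge3$, let $S_N$ be the space on $x_1,\dots,x_N,y_0,\dots,y_N$ with
\[
d(x_i,y_j)=N+2-j,\qquad
d(y_j,x_i)=\begin{cases}i+2&\text{if }i\le j,\\ i+1&\text{if }i>j,\end{cases}
\]
\[
d(y_0,y_N)=2,\qquad d(y_N,y_0)=N+2,
\]
and all other distances between distinct points equal to $1$. Note that $d(y_j,x_i)$ is non-decreasing in $i$, and that the only possible tie is between $i=j$ and $i=j+1$.

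\begin{lemma}\label{le:cycle}
$(Loop_{2N+1})$ is not valid in $S_N$.
\end{lemma}
\begin{proof}
Take for $A_0,\dots,A_{2N}$ the singletons of $x_1,y_1,x_2,y_2,\dots,x_N,y_N,y_0$, in this order. Each $x_i$ is strictly closer to its successor $y_i$ than to its predecessor $y_{i-1}$. The distance from $y_j$ to each of its two neighbours on the cycle is $j+2$. \qed
\end{proof}

\begin{lemma}\label{le:delete}
If $1<l<N$, every formula of $L$ is valid in the subspace $S_N\setminus\{x_l\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:euclid} it suffices to find a symmetric $e$ equivalent to $d$ on this subspace. Put $c_i=0$ for $i<l$ and $c_i=N$ for $i>l$. Define $e$ symmetrically by
\[
e(x_i,y_j)=d(y_j,x_i)+2(N-j)+c_i,\qquad e(y_0,y_N)=2N+2,
\]
with value $1$ on all other pairs of distinct points. The functions $d$ and $e$ take the value $1$ on the same pairs, and their other non-zero values are at least $2$. We check that these other values are ordered in the same way at each point.

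Fix $i$. When $j$ grows by one, $d(y_j,x_i)$ grows by at most one. So $e(x_i,y_j)$ is strictly decreasing in $j$, as is $d(x_i,y_j)$.

Fix $j$. For indices $i$ on one side of $l$, the values $e(y_j,x_i)$ and $d(y_j,x_i)$ differ by a constant. If $i<l<i'$, then $i'-i\ge2$, so $d(y_j,x_i)<d(y_j,x_{i'})$, and therefore $e(y_j,x_i)<e(y_j,x_{i'})$.

It remains to place $y_N$ as seen from $y_0$, and $y_0$ as seen from $y_N$. Under $d$ they are tied with $x_1$ and $x_N$ respectively. The same is true under $e$, since $e(y_0,x_1)=2N+2=e(y_N,x_N)$. \qed
\end{proof}

\begin{lemma}\label{le:fewvars}
If $N=2^k+2$, every formula of $L$ with at most $k$ variables is valid in $S_N$.
\end{lemma}
\begin{proof}
Fix $k$ variables and a model $\M$ on $S_N$. Two of the $2^k+1$ points $x_1,\dots,x_{N-1}$ agree on these variables, say $x_h$ and $x_l$ with $h<l$. Then $1<l<N$. Let $\M'$ be the restriction of $\M$ to $S_N\setminus\{x_l\}$.

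Call a set $Z$ \emph{balanced} if it contains both or neither of $x_h,x_l$. These two points have the same distance to every third point, and $d(z,x_h)\le d(z,x_l)$ for all $z\ne x_l$. So a balanced set $Z$ satisfies
\[
d(x_h,Z)=d(x_l,Z),\qquad d(z,Z)=d(z,Z\setminus\{x_l\})\quad\text{for }z\ne x_l .
\]
By induction on formulas $A$ in the fixed variables, the first equation shows that $A^\M$ is balanced, and the second that $A^{\M'}=A^\M\setminus\{x_l\}$. If $A\in L$, then by Lemma~\ref{le:delete} the set $A^\M$ contains all points other than $x_l$. Being balanced, it contains $x_l$ too. \qed
\end{proof}

\begin{proof}[Theorem~\ref{th:nfa}]
Suppose that such a calculus exists, and let $N=2^k+2$. We turn its rules into formulas by a standard substitution from unification theory (cf.\ \cite{Bur92}). Let $P_1,\dots,P_r\,/\,Q$ be a rule that is used in some derivation, and let $P$ be the conjunction of its premises. Since the rule is used, $g(P)\in L$ for some substitution $g$. Define
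\[
\sigma(V)=(\Box P\sqcap V)\sqcup(\neg\Box P\sqcap g(V)).
\]
In a model where $P$ holds everywhere, $\sigma(A)$ has the same extension as $A$, for every $A$. In any other model it has the same extension as $g(A)$. Hence $\sigma(P)\in L$, so every $\sigma(P_i)$ is derivable. Then $\sigma(Q)$ is derivable and lies in $L$. It follows that $\Box P\impl Q$ lies in $L$.

By Lemma~\ref{le:fewvars}, this formula and all its instances are valid in $S_N$. So every step of every derivation preserves validity in $S_N$, and all of $L$ is valid in $S_N$. This contradicts Lemma~\ref{le:cycle}. \qed
\end{proof}

In view of \cite{LMS01}, one might expect that adding all the loop axioms to $\CSMS$ would give $L$. It does not.

\begin{theorem}\label{th:loop}
There is a metric minspace in which every $(Loop_m)$ is valid and $(CP_6)$ is not. Hence $\CSMS$ with all the schemes $(Loop_m)$ is incomplete for $L$.
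\end{theorem}
\begin{proof}
Let $G$ consist of the two directed triangles $0\to1\to2\to0$ and $0\to3\to4\to0$. Two vertices are \emph{adjacent} if an arc joins them in either direction. Any two distinct vertices have exactly one common adjacent vertex. Let $c(0),c(1),\dots$ be the directed walk from $0$ whose $q$-th round follows the second triangle if $q$ is a square, and the first triangle otherwise. For natural numbers $z<z'$ put
\[
d(z,z')=d(z',z)=\begin{cases}
1&\text{if $c(z)$ and $c(z')$ are not adjacent},\\
1+\frac1{z+2}&\text{if }z'=z+1,\\
2&\text{otherwise.}
\end{cases}
\]
Non-zero distances lie in $[1,2]$, with finitely many values at each point. So $(\mathbb N,d)$ is a metric minspace.

\emph{Failure of $(CP_6)$.} List the arcs as $b_i\to a_i$, and let $A_i=c^{-1}(a_i)$ and $B_i=c^{-1}(b_i)$. These sets are non-empty. Take any $i$ and $z\in A_i$, and let $c(z)\to c(z+1)$ be the $j$-th arc. Then $z\in B_j$ and $z+1\in A_j$. Since $G$ has no two opposite arcs, $z+1\notin B_i$. Every point of $B_i$ is thus either $z-1$ or at distance $2$ from $z$. So $d(z,A_j)\le d(z,z+1)<d(z,B_i)$, and $z$ does not satisfy $K_i$.

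\emph{Validity of $(Loop_m)$.} Suppose that sets $A_i$ refute it. Starting from any $z_i\in A_i$ and $z_{i+1}\in A_{i+1}$, choose for each $n>i$ a point $z_{n+1}\in A_{n+1}$ nearest to $z_n$. Put $\delta_n=d(z_n,z_{n+1})$. For $n>i$ we have
\[
\delta_n=d(z_n,A_{n+1})\le d(z_n,A_{n-1})\le\delta_{n-1},
\]
and the first inequality is strict when $m$ divides $n$. So $(\delta_n)$ is non-increasing and takes infinitely many values. This has two consequences.

First, $\delta_i>1$. As the starting pair was arbitrary, every vertex of $C_i:=c(A_i)$ is adjacent to every vertex of $C_{i+1}$, for all $i$. Hence, whenever $|C_i|>1$, the sets $C_{i-1}$ and $C_{i+1}$ are the same singleton.

Second, fix one such sequence. Eventually $1<\delta_n<2$, so that $|z_{n+1}-z_n|=1$. Also $\delta_n\to1$, and therefore $z_n\to\infty$. Choose $n_0$ such that $C_{n_0}$ is a singleton and $|z_{n+1}-z_n|=1$ for all $n\ge n_0$.

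Let $h(z)$ count the uses of the arc $3\to4$ in $c(0),\dots,c(z)$. Then $h(z)\to\infty$ and $h(z)=O(\sqrt z)$. Put $\omega(3,4)=1$, $\omega(4,3)=-1$, and $\omega=0$ on other pairs. For $n\ge n_0$,
\[
h(z_{n+1})-h(z_n)=\omega(c(z_n),c(z_{n+1})).
\]
Sum this over the $m$ steps from $n_0+qm$ to $n_0+(q+1)m$. The two steps next to a position $n$ with $|C_n|>1$ cancel. Every other step joins two singletons $C_n,C_{n+1}$, so its contribution depends only on $n$ modulo $m$. The sum is therefore a constant $\kappa$ independent of $q$, and
\[
h(z_{n_0+qm})=h(z_{n_0})+q\kappa .
\]
The left side tends to infinity, so $\kappa>0$. But it is $O(\sqrt q)$, because $z_{n_0+qm}\le z_{n_0}+qm$. This is a contradiction. \qed
\end{proof}

Theorem~\ref{th:nfa} depends on the language. Let us add a four-place connective $[A,B]<[C,D]$, true everywhere if $d(A^\M,B^\M)<d(C^\M,D^\M)$ and nowhere otherwise. Let $\alpha,\beta,\gamma$ range over bracketed pairs, and write $\alpha\le\beta$ for $\neg(\beta<\alpha)$. Consider the schemes
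\[
\begin{array}{ll}
(Q1)\quad&(\alpha\le\beta)\sqcup(\beta\le\alpha)\\[2pt]
(Q2)&(\alpha\le\beta)\sqcap(\beta\le\gamma)\impl(\alpha\le\gamma)\\[2pt]
(Q3)&[A,B]\le[B,A]\\[2pt]
(Q4)&([A,B]\le[A,B\sqcup C])\sqcup([A,C]\le[A,B\sqcup C])\\[2pt]
(Q5)&\Box(A\impl(B\wk C))\impl([A,B]\le[A,C])\\[2pt]
(Q6)&\Diamond A\sqcap\Box(A\impl(B\clsr C))\impl([A,B]<[A,C]).
\end{array}
\]

\begin{proposition}\label{pr:aux}
The $\CSL$-formulas derivable from $\CSMS$ and $(Q1)$--$(Q6)$ in the extended language are exactly those of $L$.
\end{proposition}
\begin{proof}
The schemes are valid in finite metric spaces. For $(Q5)$ and $(Q6)$ with $A$ non-empty, consider a point $x\in A$ that minimises $d(x,C)$; the other cases are immediate. By Theorem~\ref{th:main} it remains to derive $(CP_m)$.

Suppose that a maximal consistent set $w$, with cluster $W$, omits an instance of $(CP_m)$. By $(Q1)$--$(Q3)$, $w$ totally preorders the pairs, and the order within a pair is irrelevant. By Lemma~\ref{le:cluster}.1 and $(Q5)$, if every member of $W$ containing $X$ contains $X'$, then $[X',Z]\le[X,Z]$. Let $i$ be the first index for which $[A_i,B_i]$ is least.

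No member of $W$ contains $A_i\sqcap K_i$. So each member containing $A_i$ contains one of the finitely many formulas
\[
P=X\sqcap\neg(B_i\lhd_{ij}Y),\qquad (X,Y)\in\{(A_j,B_j),(B_j,A_j)\},\quad 1\le j\le m.
\]
By $(Q4)$, one of them satisfies $[P,B_i]\le[A_i,B_i]$. For this $P$ we have $\Diamond P\in w$: otherwise $A_i\clsr P$ would belong to all members of $W$, and $(Q6)$ would give $[B_i,A_i]<[B_i,P]$. Now
\[
[A_j,B_j]\le[P,Y]\le[P,B_i]\le[A_i,B_i].
\]
If $j<i$, the middle inequality holds by $(Q5)$. If $j\ge i$, it holds strictly by $(Q6)$. Both cases contradict the choice of $i$. \qed
\end{proof}

\section{Ultrametric Minspaces}\label{sec:ultra}

A symmetric distance is an \emph{ultrametric} if $d(x,z)\le\max(d(x,y),d(y,z))$ for all $x,y,z$. Such distances describe hierarchical classifications. Balls of a fixed radius form a partition, and modal logics with an S5 operator for each numerical radius are studied in \cite{Est25}. In $\CSL$ the radius is set by a concept and varies from point to point. Let $\CSu$ be obtained from $\CSMS$ by replacing (6) with
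\begin{equation}\tag{$U$}
(A\clsr B)\impl\neg(\neg(A\clsr B)\clsr B).
\end{equation}
Axiom (6) is the case $B=\bot$, so Lemmas~\ref{le:order} and~\ref{le:cluster} still apply.

\begin{theorem}[Soundness and completeness of $\CSu$]\label{th:ultra}
A formula is derivable in $\CSu$ iff it is valid in all ultrametric minspaces, iff it is valid in all finite ultrametric spaces.
\end{theorem}

\begin{theorem}\label{th:pspace}
Satisfiability of $\CSL$-formulas in ultrametric minspaces is \textsc{PSpace}-complete.
\end{theorem}

For soundness, put $O_B(x)=\{y\mid d(x,y)<d(x,B^\M)\}$. Then $x$ satisfies $A\clsr B$ iff $O_B(x)$ meets $A^\M$. If $y\in O_B(x)$, the ultrametric inequality gives $d(y,b)=d(x,b)$ for all $b\in B^\M$. Every point of an ultrametric ball is a centre of it, so
\begin{equation}\tag{$\dagger$}
y\in O_B(x)\ \Rightarrow\ O_B(y)=O_B(x).
\end{equation}
Thus if $x$ satisfies $A\clsr B$, so does every point of $O_B(x)$. This is $(U)$.

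For completeness, let $F$ be $\CSu$-consistent, let $\Sigma$ be its set of subformulas, and let $n=|\Sigma|$. Let $W$ be the cluster of a maximal consistent set containing $F$. On $W$ define
\[
wR_Bv\quad\text{iff}\quad A<_wB\text{ for all }A\in v .
\]

\begin{lemma}\label{le:per}
Each $R_B$ is symmetric and transitive. If $A<_wB$, then $w_A$ exists and $wR_Bw_A$.
\end{lemma}
\begin{proof}
Let $wR_Bv$, $wR_Bv'$ and $A\in v'$. Then $(A\clsr B)\in w$. By $(U)$, we do not have $\neg(A\clsr B)<_wB$, so $\neg(A\clsr B)\notin v$. Thus $A<_vB$. This proves $vR_Bv'$, so $R_B$ is Euclidean.

If $wR_Bv$, then $\top<_wB$. By Lemma~\ref{le:order}.4 we get $B\notin w$, and then $wR_Bw$. The Euclidean property now gives $vR_Bw$. A symmetric Euclidean relation is transitive.

Finally, $A<_wB\le_w\bot$ gives $\Diamond A\in w$, and $C\le_wA<_wB$ for all $C\in w_A$. \qed
\end{proof}

\begin{definition}[Canonical ultrametric model]
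Let $S(w,v)=\{B\in\Sigma\mid wR_Bv\}$. The model $\M_W$ has domain $W$, distance $d(w,w)=0$ and $d(w,v)=n+1-|S(w,v)|$ for $w\ne v$, and $V^{\M_W}=\{w\in W\mid V\in w\}$.
\end{definition}

\begin{lemma}\label{le:utruth}
The function $d$ is an ultrametric, and $A^{\M_W}=\{w\in W\mid A\in w\}$ for all $A\in\Sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:per}, $S(w,v)=S(v,w)$ and $S(w,v)\cap S(v,v')\subseteq S(w,v')$. For fixed $v$, the sets $S(v,u)$ are upward closed in $(\Sigma,\le_v)$, so they form a chain under inclusion. Hence $S(w,v')$ includes one of $S(w,v)$ and $S(v,v')$. This gives the ultrametric inequality.

The second claim is proved by induction, and we treat $(A\clsr B)\in\Sigma$. Suppose $A<_wB$, and let $v\in W$ contain $B$. Then $v\ne w$ by (4). Also $B\in S(w,w_A)$ and $B\notin S(w,v)$. By the chain property $S(w,v)\subsetneq S(w,w_A)$, so $d(w,w_A)<d(w,v)$. As $d$ takes finitely many values, $w$ satisfies $A\clsr B$.

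Suppose $B\le_wA$, and let $v\in W$ contain $A$. We need $v'\in W$ with $B\in v'$ and $d(w,v')\le d(w,v)$. If $v=w$, then $B\in w$ by Lemma~\ref{le:order}.4, and we take $v'=w$. Otherwise take $v'=w_B$, which exists since $B\le_wA<_w\bot$. Every $C\in S(w,v)$ satisfies $B\le_wA<_wC$, so it lies in $S(w,w_B)$ by Lemma~\ref{le:per}. Hence $d(w,w_B)\le d(w,v)$. \qed
\end{proof}

\begin{definition}[$F$-tree]
An \emph{$F$-tree} is a tree with all leaves at depth $n+1$, whose nodes are labelled by subsets of $\Sigma$, such that:
\begin{enumerate}
\item the label of the root contains $F$;
\item each inner node has between $1$ and $n$ children, and its label is the union of their labels;
\item the label of each leaf respects the truth tables of $\bot$, $\neg$ and $\sqcap$ on $\Sigma$;
\item for $(A\clsr B)\in\Sigma$, the label of a leaf contains $A\clsr B$ iff some label on its branch, the leaf included, contains $A$ but not $B$.
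\end{enumerate}
\end{definition}

\begin{lemma}\label{le:tree}
If $F$ is $\CSu$-consistent, there is an $F$-tree. If there is an $F$-tree, $F$ is satisfiable in a finite ultrametric space.
\end{lemma}
\begin{proof}
Label each closed ball of $\M_W$ by the formulas of $\Sigma$ that hold somewhere in it. The root is $W$, viewed as a ball of radius $n+1$. A ball of integer radius $r>0$ is partitioned into balls of radius $r-1$. As its children, keep between $1$ and $n$ of these whose labels cover its own. Each leaf is a singleton $\{w\}$, and its branch consists of the balls around $w$ of radii $0,\dots,n+1$. Now $w$ satisfies $A\clsr B$ iff one of these balls meets the extension of $A$ and misses that of $B$. By Lemma~\ref{le:utruth} we have an $F$-tree.

Conversely, take the leaves of an $F$-tree as points, with the height of the last common ancestor as distance. This is an ultrametric, and the closed balls around a leaf correspond to the nodes on its branch. Interpret the variables by the labels. The label of any node is the union of the labels of the leaves below it. By conditions 3 and 4 and induction, each leaf satisfies exactly those formulas of $\Sigma$ that are in its label. Some leaf therefore satisfies $F$. \qed
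\end{proof}

Together with soundness, this proves Theorem~\ref{th:ultra}.

\begin{proof}[Theorem~\ref{th:pspace}]
By soundness and Lemma~\ref{le:tree}, $F$ is satisfiable iff an $F$-tree exists. Such a tree can be guessed and checked depth first, storing only the labels of the nodes on the current branch and of their children. This takes polynomial space, and the upper bound follows by Savitch's theorem.

For the lower bound we adapt Ladner's encoding of quantified Boolean formulas \cite{Lad77}. Let $\Phi=Q_1p_1\dots Q_kp_k\,\theta$ be closed, with $\theta$ propositional. Take new variables $b_1,\dots,b_k$, and put $B_0=\bot$, $B_i=b_1\sqcup\dots\sqcup b_i$ and $H=\neg B_k$. Write $\Diamond_iA$ for $A\clsr B_i$, $\Box_i$ for $\neg\Diamond_i\neg$, and $O_i$ for $O_{B_i}$. Let $\circ_i$ be $\sqcap$ if $Q_i=\forall$, and $\sqcup$ otherwise. Define $\Psi_k=\theta$ and
\[
\Psi_{i-1}=\Box_{i-1}(H\impl\Psi_i)\sqcap\big(\Diamond_{i-1}(H\sqcap\Box_ip_i)\circ_i\Diamond_{i-1}(H\sqcap\Box_i\neg p_i)\big).
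\]
The formula $H\sqcap\Psi_0$ is computable in polynomial time. We show that it is satisfiable iff $\Phi$ is true.

Consider a model on an ultrametric minspace. We have $O_i(x)\subseteq O_{i-1}(x)$, and $x\in O_i(x)$ whenever $x$ satisfies $H$. We claim that if $x$ satisfies $H\sqcap\Psi_i$ and $p_1,\dots,p_i$ are constant on $O_i(x)$, then their values make $Q_{i+1}p_{i+1}\dots Q_kp_k\,\theta$ true. For $i=k$ this is clear. Assume the claim for $i$, and let $x$ satisfy its hypotheses for $i-1$. For one truth value if $Q_i=\exists$, and for both if $Q_i=\forall$, there is $y\in O_{i-1}(x)$ satisfying $H\sqcap\Psi_i$ such that $p_i$ has that value throughout $O_i(y)$. By $(\dagger)$, $O_i(y)\subseteq O_{i-1}(y)=O_{i-1}(x)$, so $p_1,\dots,p_{i-1}$ keep their values on $O_i(y)$. Applying the claim to these points $y$ proves it for $x$. The case $i=0$ shows that $\Phi$ is true if $H\sqcap\Psi_0$ is satisfiable.

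Conversely, let $\Phi$ be true, and take the tree of a winning strategy for the existential player. Its nodes at depth $i$ are assignments to $p_1,\dots,p_i$, and its leaves satisfy $\theta$. Make all the $b_j$ false at these leaves. For $1\le i\le k$, attach to each node of depth $i-1$ a new leaf that extends the assignment of that node and makes $b_i$, but no other $b_j$, true. Let the distance between distinct leaves be $k$ minus the depth of their last common ancestor. This is a finite ultrametric model in which $H$ holds exactly at the original leaves. For an original leaf $x$ and $i\ge1$, the distance from $x$ to $B_i$ is $k-i+1$. So, for every $i\ge0$, the set $O_i(x)$ consists of the leaves below the ancestor of $x$ at depth $i$. By downward induction on $i$, every original leaf satisfies $\Psi_i$. \qed
\end{proof}

\section{Conclusion}

We have extended the completeness theorem of \cite{AOS09} to three symmetric settings. Over metric minspaces the original system is already complete. Over symmetric strong minspaces, or finite metric spaces, it becomes complete once the closest pair axioms are added, and no schematic calculus in the same language can manage with boundedly many variables. Over ultrametric minspaces a change to one axiom is enough, and satisfiability is \textsc{PSpace}-complete.

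The second result contrasts with the finite axiomatisation over all metric spaces in \cite{SWZ10}. Decidability and the finite model property for the symmetric case were known from \cite{STWZ05,AOST10}. What we add there is the axiomatisation and the limits on its form; we have not proposed a new tableau calculus.

Theorem~\ref{th:nfa} does not cover rules with side conditions, such as the freshness of a variable, and we do not know whether finitely many such rules can axiomatise $L$ in the original language. It would also be useful to know whether the \textsc{PSpace} bound for ultrametric minspaces survives the addition of nominals, which are needed to name prototypes in ontologies.

\begin{thebibliography}{99}

\bibitem{AOS09}
R.~Alenda, N.~Olivetti, and C.~Schwind.
Comparative concept similarity over minspaces: Axiomatisation and tableaux calculus.
In \emph{TABLEAUX 2009}. Springer, 2009. arXiv:0902.0899.

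\bibitem{AOST10}
R.~Alenda, N.~Olivetti, C.~Schwind, and D.~Tishkovsky.
Tableau calculi for CSL over minspaces.
In \emph{Computer Science Logic 2010}. Springer, 2010.

\bibitem{BN06}
J.~Ben-Naim.
Lack of finite characterizations for the distance-based revision.
In \emph{KR 2006}. arXiv:cs/0606082.

\bibitem{BL05}
Y.~Bilu and N.~Linial.
Monotone maps, sphericity and bounded second eigenvalue.
\emph{Journal of Combinatorial Theory, Series B}, 95, 2005.

\bibitem{Bur92}
S.~Burris.
Discriminator varieties and symbolic computation.
\emph{Journal of Symbolic Computation}, 13, 1992.

\bibitem{Est25}
M.~Esteves.
A logic of stability: Formalizing similarity in counterfactual reasoning.
arXiv:2508.12502, 2025.

\bibitem{Lad77}
R.~E. Ladner.
The computational complexity of provability in systems of modal propositional logic.
\emph{SIAM Journal on Computing}, 6, 1977.

\bibitem{LMS01}
D.~Lehmann, M.~Magidor, and K.~Schlechta.
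Distance semantics for belief revision.
\emph{Journal of Symbolic Logic}, 66, 2001.

\bibitem{Lewis73}
D.~Lewis.
\emph{Counterfactuals}. Blackwell, 1973.

\bibitem{MSS04}
R.~H. M\"ohring, M.~Skutella, and F.~Stork.
Scheduling with AND/OR precedence constraints.
\emph{SIAM Journal on Computing}, 33, 2004.

\bibitem{Sch04}
K.~Schlechta.
\emph{Coherent Systems}. Elsevier, 2004.

\bibitem{SM94}
K.~Schlechta and D.~Makinson.
Local and global metrics for the semantics of counterfactual conditionals.
\emph{Journal of Applied Non-Classical Logics}, 4, 1994.

\bibitem{STWZ05}
M.~Sheremet, D.~Tishkovsky, F.~Wolter, and M.~Zakharyaschev.
Comparative similarity, tree automata, and Diophantine equations.
In \emph{LPAR 2005}. Springer, 2005.

\bibitem{STWZ07}
M.~Sheremet, D.~Tishkovsky, F.~Wolter, and M.~Zakharyaschev.
A logic for concepts and similarity.
\emph{Journal of Logic and Computation}, 17, 2007.

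\bibitem{SWZ10}
M.~Sheremet, F.~Wolter, and M.~Zakharyaschev.
A modal logic framework for reasoning about comparative distances and topology.
\emph{Annals of Pure and Applied Logic}, 161(4):534--559, 2010.

\end{thebibliography}

\end{document}
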